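# One Oblivious Sketch for Every Loss of at Most Quadratic Growth, With Application to Robust Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a sparse oblivious sketch $\Pi A$ of $A\in\mathbb R^{n\times d}$, and a polynomial-time nonlinear decoder that returns vectors $\tilde a_j$ and real weights $w_j$ satisfying
$$(1-\varepsilon)\sum_i f(a_ix)\le\sum_j w_jf(\tilde a_jx)\le(1+\varepsilon)\sum_i f(a_ix).$$
This holds simultaneously for every $x$ and every symmetric monotone loss $f$ of at most quadratic growth. The class includes $\ell_p$ for $0\le p\le2$, and the Huber and Tukey losses at all scales. The sketch has $\tilde O(d/\varepsilon^2+1/\varepsilon^3)$ rows, and we prove that both terms are necessary for any decoder. No bound depends on the size of the entries or the conditioning of $A$. We also obtain (i) a single coreset of $\tilde O(d/\varepsilon^2)$ rows of $A$ that serves all these losses, and (ii) a positively weighted embedding of the same size, decoded from $\tilde O(d/\varepsilon^4)$ sketch rows. The latter gives one-pass $(1+\varepsilon)$-approximate robust regression, with the loss chosen after the data are gone.

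## 1 Introduction

A sketch replaces a tall data matrix $A\in\mathbb R^{n\times d}$ by a small matrix $\Pi A$, where $\Pi$ is drawn without looking at $A$. For the squared loss, a sparse $\Pi$ with $\tilde O(d/\varepsilon^2)$ rows preserves every $\|Ax\|_2^2$ to relative error $\varepsilon$ [NN13]. Robust learning uses other objectives,
$$\|Ax\|_f=\sum_{i=1}^n f(a_ix),$$
where $a_i$ is the $i$th row of $A$. The loss $f$, or at least its scale, is often tuned after the data have been collected. Three kinds of tools are available.

- *Linear embeddings.* For $\ell_1$, an oblivious linear embedding with $r$ rows has distortion $\Omega(d/\log^2r)$ when $n$ is large [WW19]. For regression, $\mathrm{poly}(d\log n)$ rows give a constant factor for Huber-type losses [CW15] and a factor $O(\log n)$ for the Tukey loss [CWW19].
- *Decoded sketches.* Approximate rows of $A$ can be extracted from a sketch. This gives relative error $\varepsilon$ for $\ell_p$ and some related losses, with a polynomial overhead in $d$ [SW11, MO24].
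- *Row sampling.* With full access to $A$, a near-linear number of rows suffices for a given loss that satisfies a lower growth condition [JLLS24]. The sample depends on the loss.

Magdon-Ismail and Gittens [MG19] observed that an oblivious embedding need not be linear. Their map $A\mapsto(A^{\mathsf T}\Pi^{\mathsf T}\Pi A)^{1/2}$ is a linear sketch followed by a nonlinear step, and it separates dimension from accuracy in $\ell_2$. Their $\ell_1$-embedding still has distortion $O(d\ln d/\ln\ln d)$.

We determine how much a nonlinear step can achieve. Sparse sign matrices of the kind used for $\ell_2$, applied to nested subsamples of the rows, contain a relative-error embedding for every monotone loss of at most quadratic growth. When $d\ge1/\varepsilon$, all these losses together cost no more rows than $\ell_2$ alone, up to logarithms.

The proof rests on a notion of a *light* matrix that does not depend on the target loss. Light rows can be subsampled safely for every loss. The other rows are few, and we recover them with errors that are themselves light. A telescoping sum over the subsamples then cancels most of the effect of these errors.

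### 1.1 Notation

The matrix $A$ is arbitrary and real, and $A_S$ is its submatrix with rows in $S$. Put $L=\ln n$. We write $a\lesssim b$, or $a=\tilde O(b)$, if $a\le O(L^c)\,b$ for an absolute constant $c$. Running times count exact arithmetic operations.

Let $\mathcal F$ be the class of even functions $f:\mathbb R\to[0,\infty)$ with $f(0)=0$ such that, for $z>0$,
$$f(z)\text{ is nondecreasing}\qquad\text{and}\qquad f(z)/z^2\text{ is nonincreasing}.$$
It contains every nondecreasing concave function of $z^2$ that vanishes at $0$. Examples are $\mathbf 1[z\ne0]$, $|z|^p$ for $0<p\le2$, and the Huber, Tukey, Cauchy and Welsch losses. We write $f_+(z)=f(z)\mathbf 1[z>0]$.

One member of $\mathcal F$ has a special role:
$$\psi(z)=\min(z^2,1),\qquad \Psi(y)=\sum_i\psi(y_i).$$
Note that $\Psi(cy)\le c^2\Psi(y)$ for $c\ge1$.

## 2 Our Results

### 2.1 Universal Oblivious Subspace Embeddings

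**Definition 2.1.** Vectors $\tilde a_j$ with real weights $w_j$ form a *universal $\varepsilon$-embedding* of $A$ if
$$\Big|\sum_jw_jf(\tilde a_jx)-\|Ax\|_f\Big|\le\varepsilon\|Ax\|_f\qquad\text{for all }f\in\mathcal F,\ x\in\mathbb R^d.\tag{1}$$

**Theorem 2.2 (Universal Embedding).** For all $n,d$ and $0<\varepsilon<1$, there is a random matrix $\Pi\in\{0,\pm1\}^{r\times n}$ with
$$r=\tilde O(d/\varepsilon^2+1/\varepsilon^3)$$
such that, for every $A$, the following holds with probability at least $1-1/n$. Each column of $\Pi$ has $O(L^2)$ nonzeros. Given $\Pi A$ and the random choices that define $\Pi$, a decoder outputs a universal $\varepsilon$-embedding with $\tilde O(r)$ vectors in time $\tilde O(n)+\mathrm{poly}(r)$.

**Theorem 2.3 (Matching Lower Bound).** Let $\varepsilon$ be smaller than an absolute constant, and let $n\ge C(d/\varepsilon^2+1/\varepsilon^4)$ for a large constant $C$. Suppose that, for every $A$, a random $\Pi\in\mathbb R^{r\times n}$ and an arbitrary decoder estimate all the values $\|Ax\|_f$, for $f\in\mathcal F$ and $x\in\mathbb R^d$, to relative error $\varepsilon$ with probability $0.9$. Then $r=\Omega(d/\varepsilon^2+1/\varepsilon^3)$.

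**Comments.** The sketch is computed in time $O(\mathrm{nnz}(A)L^2)$. The term $d/\varepsilon^2$ is already needed for $\ell_2$, and $1/\varepsilon^3$ is the price of universality. The growth condition cannot be relaxed to any power $p>2$, since $\ell_p$ needs $\Omega(n^{1-2/p})$ rows even for $d=1$ [ANPW13]. We have not optimized the logarithmic factors.

### 2.2 Positive Weights and Coresets

Some weights in Theorem 2.2 are negative. Optimization calls for positive weights, because they preserve convexity.

**Theorem 2.4 (Positive Weights).** With the same success probability, column sparsity and form of running time as in Theorem 2.2:

1. From an oblivious sketch with $\tilde O(d/\varepsilon^2)$ rows, one can compute $\tilde O(d/\varepsilon^2)$ indices and positive weights such that the corresponding rows of $A$ form a universal $\varepsilon$-embedding.
2. From an oblivious sketch with $\tilde O(d/\varepsilon^4)$ rows, and no other access to $A$, one can compute a universal $\varepsilon$-embedding with $\tilde O(d/\varepsilon^2)$ vectors and positive weights.

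**Comments.** Part 1 needs a second pass to fetch the selected rows. To our knowledge, even the existence of such a coreset is new. The output size is optimal up to logarithms already for $\ell_1$, unless $d$ is very small compared with $\log(1/\varepsilon)$ [Li26]. We do not know whether part 2 holds, with a polynomial-time decoder, at the sketch size of Theorem 2.2.

### 2.3 Applications

**Corollary 2.5 (Constrained, Regularized Robust Regression).** Apply Theorem 2.4(2) to $[A,-b]$, and write the output vectors as $(\tilde a_j,-\tilde b_j)$. With probability at least $1-1/n$, the following holds for every $f\in\mathcal F$, every domain $\mathcal X\subseteq\mathbb R^d$ and every regularizer $\Phi\ge0$. If $\tilde x$ minimizes $\sum_jw_jf(\tilde a_jx-\tilde b_j)+\Phi(x)$ over $\mathcal X$, then
$$\|A\tilde x-b\|_f+\Phi(\tilde x)\le\frac{1+\varepsilon}{1-\varepsilon}\big(\|Ax-b\|_f+\Phi(x)\big)\qquad\text{for all }x\in\mathcal X.$$

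*Proof.* Apply (1) at $\tilde x$, then optimality, then (1) at $x$. ∎

**Comments.** The reduced problem has $\tilde O(d/\varepsilon^2)$ terms. It is convex whenever $f$, $\Phi$ and $\mathcal X$ are. The loss may be chosen after inspecting the embedding, so adaptive tuning of a Huber or Tukey threshold is covered.

*Streaming and distributed data.* The sketch consists of $rd$ numbers, and an additive update to an entry of $A$ changes $O(L^2)$ of them. If $A$ is a sum of matrices held by different machines, each machine sends one sketch. Here $\Pi$ is treated as shared randomness, and its storage is not counted.

*Quantile regression.* All our embeddings also satisfy the one-sided bound
$$\Big|\sum_jw_jf_+(\tilde a_jx)-\sum_if_+(a_ix)\Big|\le\tfrac\varepsilon2\|Ax\|_f.\tag{2}$$
Taking $f(z)=|z|$ shows that the $\tau$-quantile loss is preserved to relative error $\varepsilon/\min(\tau,1-\tau)$, for all $\tau\in(0,1)$ at once.

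## 3 Related Work

**Related work on sketches.** Clarkson and Woodruff [CW15] gave one sketch for a whole class of M-estimators, with a constant-factor guarantee for regression. For $\ell_1$ and logistic regression, $\tilde O(d^{1+c})$ rows give a constant factor [MOW23]. The closest work is that of Munteanu and Omlor [MO24], who decode perturbed row samples and show that they form coresets for several specific losses.

For $\ell_1$ alone, the median of a dense Cauchy sketch with $O(d\varepsilon^{-2}\log(d/\varepsilon))$ rows estimates every $\|Ax\|_1$ [BIPRW15]. For a single integer vector, general losses can be estimated in space polynomial in $L/\varepsilon$ [BO10]. Repetition extends such estimates to a finite net of vectors $x$. These methods return a median of estimates, which is not a small instance of the original problem.

**Related work on row sampling.** Lewis weights handle $\ell_p$ [CP15]. For general losses of at most quadratic growth, sensitivity sampling gives size quadratic in $d$ [MMWY22]. Jambulapati, Lee, Liu and Sidford [JLLS24] obtain near-linear size under a lower growth condition, in general on a prescribed range of objective values. Unlike us, they allow a different loss on each row. Code sparsification [KPS24] is the finite-field analogue of the case $f(z)=\mathbf 1[z\ne0]$.

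**Borrowed techniques.** Hashing nested subsamples comes from [CCF02, IW05], and was used for graph sparsification in [KLMMS14]. Our telescoping sum is a relative of recursive sketching [BO13] and multilevel Monte Carlo [G08]. Certifying unimportant rows by many spanning sets follows the spirit of [K14]. We also use the exchangeability argument of [CLMMPS15], the perceptron covering argument of [Z02], the classical ghost-sample argument, and the Gaussian-channel lower-bound method of [PW11].

## 4 Proofs: Light Matrices and Row Recovery

For the upper bounds, we assume that $n$ exceeds a large constant and that $d,1/\varepsilon\le n$. Otherwise $\Pi=I$ suffices. All matrices below have at most $n^{10}$ rows. "With high probability" (whp) means with probability $1-O(n^{-5})$. We use only $L^{O(1)}$ such events.

### 4.1 Preliminary Tools

We use Chernoff bounds and the following facts.

- **(T1)** Let $\omega_b$ be independent, and let $Z=\sup_\phi\sum_b\phi(\omega_b)$ over a family of $[0,1]$-valued functions. Then $\mathbb P[Z\ge2\mathbb EZ+3u]\le e^{-u}$. This follows from [BLM13, Theorem 6.12], since $Z$ is self-bounding.
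- **(T2)** Let $\sigma$ be a vector of independent random signs and $Y$ a finite set. With probability at least $1-2e^{-u}$, all $y\in Y$ satisfy $|\sigma\cdot y|\le\|y\|_2\sqrt{2(\ln|Y|+u)}$. This is Hoeffding's inequality with a union bound.
- **(T3)** For independent $v_b\in\mathbb R^d$, we have $\mathbb E\|\sum_bv_bv_b^{\mathsf T}\|\le2\|\sum_b\mathbb Ev_bv_b^{\mathsf T}\|+O(\ln2d)\,\mathbb E\max_b\|v_b\|_2^2$ [T16, Theorem 5.1].
- **(T4)** Let $v\in\mathbb R^d$ be a sum of independent centered vectors of norm at most $1$, with $\mathbb E\|v\|_2^2\le1$. Then $\mathbb P[\|v\|_2\ge u]\le(d+1)e^{-u^2/(2+2u/3)}$ [T12, Theorem 1.6].
- **(T5)** Any $N$ affine functions on $\mathbb R^h$ have at most $(2N+1)^h$ sign patterns in $\{-,0,+\}^N$.

### 4.2 From Losses to Ramps

A *ramp* is a nondecreasing $1$-Lipschitz function $g:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$. Every ramp satisfies
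$$|g(y)-g(y-z)|\le\sqrt{\psi(z)}\cdot\mathbf 1\big[\,|y|>\tfrac12\text{ or }|z|>\tfrac12\,\big].\tag{3}$$

**Lemma 4.1.** Let $\sum_j|w_j|\le n^{20}$ and $\eta\ge n^{-20}$. Suppose that all $|\tilde a_jx|\le1$ whenever $\Psi(Ax)\le\frac14$, and that
$$\Big|\sum_jw_jg(\tilde a_jx)-\sum_ig(a_ix)\Big|\le\eta\,\Psi(Ax)\qquad\text{for all ramps }g\text{ and all }x.\tag{4}$$
Then (1) and (2) hold with $\varepsilon=O(L\eta)$.

*Proof.* Adding (2) at $x$ and $-x$ gives (1), so we prove (2). For $z\ge0$, $f(z)$ is the limit of $f(\max(z,\gamma))\psi(z/\gamma)+\gamma z^2$ as $\gamma\downarrow0$, and these functions belong to $\mathcal F$. We may therefore assume that $f$ is a continuous bijection of $[0,\infty)$.

Put $F=\|Ax\|_f$. If $F=0$, the first hypothesis applied to multiples of $x$ gives $\tilde a_jx=0$ for all $j$. So assume $F>0$.

For $k\in\mathbb Z$, define $t_k>0$ by $f(t_k)=2^k$, and put
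$$g_k(z)=\tfrac14\min\{1,\max\{0,\,2^{-k}f_+(t_kz)-1\}\}.$$
If $1\le z\le z'$ and $f(t_kz')\le2^{k+1}$, the growth condition gives
$$f(t_kz')-f(t_kz)\le2^{k+1}(1-z^2/z'^2)\le4\cdot2^k(z'-z).$$
So $g_k$ is a ramp. Moreover, $f_+(z)=\sum_k4\cdot2^kg_k(z/t_k)$.

The two conditions defining $\mathcal F$ give $f(t_k)\psi(z/t_k)\le f(z)$. Hence $\Psi(Ax/t_k)\le2^{-k}F$, and by (4) each $k$ contributes error at most $4\eta F$. The terms with $2^k\ge4F$ vanish on both sides. The terms with $2^k\le n^{-41}F$ contribute at most $\eta F$ in total. Only $O(L)$ values of $k$ remain. ∎

### 4.3 Light Matrices

**Definition 4.2.** A matrix $V\in\mathbb R^{N\times d}$ is *$\kappa$-light for $A$* if there is a dictionary of $e^{O(L^2)}$ vectors in $\mathbb R^N$ with the following property. For every $x$, the vector $Vx$ is within $\ell_\infty$-distance $1$ of a linear combination of at most $\Psi(Ax)/\kappa$ dictionary vectors.

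We record some immediate consequences.

- $A$ is $1$-light for itself, using the standard basis. Deleting rows preserves lightness.
- If $\Psi(Ax)<\kappa$, then $\|Vx\|_\infty\le1$.
- By rescaling $x$, accuracy $\gamma\le1$ is achieved with at most $\Psi(Ax)/(\kappa\gamma^2)$ dictionary vectors. In particular, the difference of two $\kappa$-light matrices is $\kappa/8$-light.
- If $V$ is $\kappa$-light for $E$, and $\Psi(Ex)\le c\,\Psi(Ax)$ for all $x$, then $V$ is $\kappa/c$-light for $A$.

**Lemma 4.3 (Containers).** Let $V$ be $\kappa$-light for $A$, let $t>0$, and let $\theta\in\{\frac12,1\}$. To each $x$ with $\Psi(Ax)\le t$ one can assign a set $C(x)$ with
$$\{i:|v_ix|>\theta\}\subseteq C(x)\subseteq\{i:|v_ix|>\theta/2\},$$
such that the family $\mathcal C$ of assigned sets satisfies $\ln|\mathcal C|\lesssim t/\kappa$. The set $C(x)$ depends only on the two sets that enclose it.

*Proof.* Approximate $Vx$ to accuracy $\theta/4$ by a combination $z$ of $h=\lfloor64t/\kappa\rfloor$ dictionary vectors. The set $\{i:|z_i|>3\theta/4\}$ satisfies both inclusions. By (T5), there are at most $e^{O(hL^2)}(4N+1)^h$ such sets. Order them, and let $C(x)$ be the first one that satisfies the inclusions. ∎

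**Lemma 4.4 (Random Signs).** Let $V$ have $N$ rows and be $\kappa$-light for $A$. Let $t>0$ and $u\ge1$. With probability at least $1-e^{-u}$ over independent signs $\sigma_i$,
$$\Big|\sum_i\sigma_ig(v_ix)\Big|\lesssim\sqrt{N(t/\kappa+u)}$$
for all ramps $g$ and all $x$ with $\Psi(Ax)\le t$.

*Proof.* For $1\le\nu\le\bar\nu=\lceil\log_22N\rceil$, approximate $Vx$ to accuracy $2^{-\nu}$ by a combination $z^\nu$ of at most $4^\nu t/\kappa$ dictionary vectors. Put $y^\nu=2^{-\nu}\lfloor2^\nu g(z^\nu)\rfloor$, entrywise, and $y^0=0$. Then $\|y^\nu-g(Vx)\|_\infty\le2^{1-\nu}$.

The rounded ramp is a staircase with $2^\nu$ thresholds $\tau_l$. Thus $y^\nu$ is determined by the signs of $z^\nu_i-\tau_l$. Once the dictionary vectors are chosen, these are linear functions of the coefficients and the thresholds. By (T5), the number of possible increments $y^\nu-y^{\nu-1}$ has logarithm $\lesssim4^\nu(t/\kappa+1)$.

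Each increment has Euclidean norm at most $6\cdot2^{-\nu}\sqrt N$. Apply (T2) with parameter $u+\ln2\bar\nu$ for each $\nu$, and sum the $O(L)$ bounds. The remainder $g(Vx)-y^{\bar\nu}$ contributes at most $1$. ∎

### 4.4 Recovering Rows up to Light Errors

**Lemma 4.5 (Recovery).** There is $\lambda=L^c$, with $c\ge3$ an absolute constant, such that the following holds. Let $D\ge d$ be an integer, $\kappa\ge1$ and $\kappa D\le n^6$. There is a random $\{0,\pm1\}$ matrix $P$ with at most $\lambda\kappa D$ rows and, whp, $O(L)$ nonzeros per column. For every fixed $E\in\mathbb R^{n\times d}$, with rows $e_i$, it supports two procedures.

(a) $\mathrm{Flag}(PE)$ whp returns at most $\lambda\kappa D$ indices, such that the other rows of $E$ form a matrix that is $\kappa$-light for $E$.

(b) Fix $H\subseteq[n]$ with $|H|\le\kappa D$. Then $\mathrm{Estimate}(PE,H)$ returns vectors $\hat e_i$ for $i\in H$. Whp the matrix $X$ with rows $X_i=e_i-\hat e_i$ is $\kappa$-light for $E$. For any fixed nonempty family $\mathcal O$ of subsets of $H$, whp
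$$\Psi(X_{O'}x)\le\frac{|O|+D}{\kappa D}\,\Psi(Ex)\qquad\text{for all }x\text{ and all }O\in\mathcal O.\tag{5}$$
Here $O'$ is obtained from $O$ by deleting the $\lfloor\lambda\ln|\mathcal O|\rfloor$ indices with largest $|X_ix|$, with ties broken by index.

Both procedures take time $\tilde O(n)+\mathrm{poly}(\lambda\kappa D)$.

If $\mathcal O$ consists of one set, nothing is deleted in (5).

*Proof.* Let $B=\lceil L^{c_0}\kappa\rceil D$ and $\ell=\lceil C_0L\rceil$, for large constants $c_0$ and $C_0$. The entries of $P$ are independent. Each is a random sign with probability $1/B$, and zero otherwise. Whp each column has $O(L)$ nonzeros, because $P$ will have $O(\ell B)$ rows.

The rows of $P$ form $M=\ell B/D$ *reference blocks* of $20000D$ rows each, together with $m=\ell B$ further rows called *buckets*. Let $R_j$ be the product of block $j$ with $E$. Define
$$\|v\|_j=\min\{\|c\|_2:\ c^{\mathsf T}R_j=v\}\in[0,\infty].$$
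When finite, $\|v\|_j^2$ is the leverage estimate obtained from $(R_j^{\mathsf T}R_j)^{1/2}$ as in [MG19]. For $s=1,2,3$, let
$$\mathcal V_s=\{v:\ \|v\|_j\le s\text{ for all but at most }sM/10\text{ indices }j\}.$$
These sets are symmetric and increasing, and $\mathcal V_s+\mathcal V_{s'}\subseteq\mathcal V_{s+s'}$ for $s+s'\le3$. Membership is decided by linear algebra.

**Step 1: the reference blocks have bounded dilation.** We claim that whp
$$\sum_j\Psi(R_jx)\lesssim1+\Psi(Ex)\qquad\text{for all }x.\tag{6}$$

Fix an integer $s\in[n]$ and a set $O$ of at most $s$ indices. Let $U$ be an orthonormal basis for the range of $E$ after the rows in $O$ are set to zero. For each reference row $\pi_b$, put $v_b=U^{\mathsf T}\pi_b^{\mathsf T}$. Then $\mathbb Ev_bv_b^{\mathsf T}=I/B$, and (T4) gives $\mathbb E\max_b\|v_b\|_2^2=O(L^2)$. By (T3), the variable
$$Z=\sup_{\|y\|_2^2\le s}\sum_b\psi(v_b\cdot y)$$
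has mean $O(sL^3)$. Apply (T1) with $u=20sL$ and take a union bound. Whp $Z=O(sL^3)$ for all pairs $(s,O)$.

Given $x$, take $O=\{i:|e_ix|>1\}$ and $s=\max(1,\lceil\Psi(Ex)\rceil)$. The $O(sL)$ reference rows whose supports meet $O$ contribute at most $1$ each to (6). The others contribute at most $Z$ in total. This proves (6).

**Step 2: any matrix $V$ with at most $n^{10}$ rows, all in $\mathcal V_3$, is light.** Call a tuple $I$ of $\lceil50L\rceil$ block indices a *cover* if every row $v$ of $V$ has $\|v\|_j\le3$ for some $j\in I$. For each cover, stack its blocks into $R_I$, and fix a factorization $V=W_I(3R_I)$ in which the rows of $W_I$ have norm at most $1$. The dictionary consists of the columns of all the matrices $W_I$ and $W_IW_I^{\mathsf T}$. Its size is $e^{O(L^2)}$.

Fix $x$. Call $j$ *cheap* if $\Psi(R_jx)$ is at most twice its average over $j$. At least $M/2$ blocks are cheap, so each row of $V$ is covered by at least $M/5$ cheap blocks. Since $n^{10}(4/5)^{50L}<1$, some cover $I$ consists of cheap blocks. By (6), the vector $y=3R_Ix$ satisfies
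$$\Psi(y)\le L^{c_1}(D/B)(1+\Psi(Ex)),$$
where $c_1$ does not depend on $c_0$.

Write $y=y'+y''$, where $y'$ holds the entries of magnitude greater than $1$. Then $W_Iy'$ is a combination of $\|y'\|_0$ dictionary vectors.

For the other part, start with $z=y''$. While some row $w$ of $W_I$ has $|w\cdot z|>1$, replace $z$ by $z-\mathrm{sign}(w\cdot z)w$. Each step lowers $\|z\|_2^2$ by more than $1$. At termination, $W_Iy''$ is within $\ell_\infty$-distance $1$ of a combination of at most $\|y''\|_2^2$ columns of $W_IW_I^{\mathsf T}$.

In total we used at most $\Psi(y)$ dictionary vectors. Put $\kappa_0=B/(4L^{c_1}D)$, which is at least $\kappa$ for large $c_0$. The number used is an integer at most $(1+\Psi(Ex))/(4\kappa_0)$. It is zero if $\Psi(Ex)\le1$, and at most $\Psi(Ex)/\kappa_0$ otherwise. So $V$ is $\kappa_0$-light for $E$.

**Step 3: the two procedures.** Let $\pi$ be a fresh random row. By exchangeability, the leverage score of $\pi E$ after it is appended to $R_j$ has mean at most $1/20000$. This score exceeds $\frac12$ when $\|\pi E\|_j>1$.

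The variables $\mathbb P[\|\pi E\|_j>1\mid R_j]$ are therefore independent with mean at most $10^{-4}$. Whp their average is at most $5\cdot10^{-4}$. Fix reference blocks with this property and with (6). Markov's inequality gives
$$\mathbb P[\pi E\notin\mathcal V_1]\le1/200.$$

Say that bucket $b$ *contains* $i$ if $\pi_{bi}\ne0$. It then supplies the candidate
$$\pi_{bi}\,\pi_bE=e_i+\xi_{bi}.$$
The noise $\xi_{bi}$ has the law of $\pi E$ conditioned on $\pi_i=0$. It lies outside $\mathcal V_1$ with probability at most $1/100$. Whp every $i$ is in at least $\ell/2$ buckets, and more than three quarters of its noise vectors lie in $\mathcal V_1$.

$\mathrm{Estimate}$ returns a candidate whose differences from more than half of the candidates for $i$ lie in $\mathcal V_2$. Any candidate with noise in $\mathcal V_1$ qualifies. Conversely, a qualifying candidate differs by an element of $\mathcal V_2$ from some candidate with noise in $\mathcal V_1$. Its own noise is therefore in $\mathcal V_3$, and $X$ is $\kappa_0$-light by Step 2.

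Let $Q=\{b:\pi_bE\notin\mathcal V_1\}$. $\mathrm{Flag}$ returns the indices $i$ for which at least half of the buckets containing $i$ lie in $Q$. Any other $i$ has a bucket whose candidate and noise are both in $\mathcal V_1$. Thus $e_i\in\mathcal V_2$, and Step 2 applies.

Whp $|Q|\le m/50$. For a fixed set of at most $m/50$ buckets, a column has $\ell/4$ or more nonzeros in it with probability at most $n^{-3}$, independently across columns. The probability that this happens for $m$ columns and some such set is at most $2^mn^mn^{-3m}$. So whp fewer than $m$ indices are flagged, which proves (a).

**Step 4: the error bound.** Fix $O\in\mathcal O$ and a power of two $t\in[\kappa_0,2n]$. Consider vectors $x$ with $\Psi(Ex)\le t$. Call a bucket *$\theta$-bad for $x$* if it contains some $i\in O$ with $\xi_{bi}\in\mathcal V_3$ and $|\xi_{bi}x|>\theta$.

Use a union bound on the entries of $Ex$ larger than $1$ in magnitude, and Chebyshev's inequality on the rest. Given that $b$ contains $i$, this yields $\mathbb P[|\xi_{bi}x|>\frac12]\le4t/B$. For fixed $x$, the expected number of $\frac12$-bad buckets is thus at most $\mu=4m|O|t/B^2$.

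Let $h\lesssim t/\kappa_0$ be the bound on $\ln|\mathcal C|$ from Lemma 4.3, and put
$$T=8\mu+6(h+\ln|\mathcal O|+6L).$$
Suppose some $x$ has at least $T$ buckets that are $1$-bad. Draw $m$ independent ghost buckets. With probability at least $\frac12$, at most $T/4$ of them are $\frac12$-bad for this $x$.

Pair each real bucket with a ghost, and condition on the unordered pairs. Apply Lemma 4.3, with $\theta=1$, to all noise vectors of these $2m$ buckets that lie in $\mathcal V_3$. Map each container to the set of buckets its members come from. We obtain at most $e^h$ sets of buckets. On the event above, one of them has at least $T$ real members and at most $T/4$ ghosts.

For a fixed set of size $k$, this requires $k\ge T$, and requires a sum of at most $k$ independent signs to be at least $3k/5$. The probability is at most $e^{-T/6}$. Hence such an $x$ exists with probability at most $2e^{h-T/6}\le2n^{-6}/|\mathcal O|$. Take a union bound over $O$ and $t$.

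Since $|H|\le B$, whp each bucket contains $O(L)$ members of $H$. Every $i\in O$ with $|X_ix|>1$ was estimated from a $1$-bad bucket. Also $L\le Lt/\kappa_0\lesssim tD/B$. Consequently, for a constant $c_2$ independent of $c_0$,
$$\#\{i\in O:|X_ix|>1\}\le\alpha\Psi(Ex)+\beta,\qquad\alpha=L^{c_2}\frac{|O|+D}B,\quad\beta=L^{c_2}\ln|\mathcal O|.$$
This also holds when $\Psi(Ex)<\kappa_0$, because lightness makes the left side zero.

Apply this bound to $x/\gamma$ for all $\gamma\le1$. It shows that, for $k>2\beta$, the $k$th largest value of $\psi(X_ix)$ on $O$ is at most $2\alpha\Psi(Ex)/k$. These values sum to at most $2(1+L)\alpha\Psi(Ex)$. Choosing $c_0$ large, and then $c$ large, gives (5). ∎

## 5 Proofs: The Embeddings and the Lower Bound

### 5.1 The Sketch and the Decoder

Let $K=2^J$ be the smallest power of two above $L^{c_3}/\varepsilon^2$. The constant $c_3$ is chosen last, and no constant hidden in $\lesssim$ in the error bounds depends on it. Two further parameters, $D\ge d$ and $\rho\in\{1,K\}$, are set in each proof below.

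Put $k^*=\lceil\log_2n\rceil$. For levels $k=0,\dots,k^*+J$, define
$$p_k=\min(1,K2^{-k}),\qquad\kappa_k=2^kp_k=\min(2^k,K).$$
Let $S_k=[n]$ for $k\le J$. For $k\ge J$, draw independent signs $\sigma_{ki}$ and put $S_{k+1}=\{i\in S_k:\sigma_{ki}=1\}$. Thus $S_k$ is a sample of rate $p_k$.

For each level, draw two independent matrices from Lemma 4.5, with parameters $16\kappa_k$ and $500\lambda\rho\kappa_k$. Set their columns outside $S_k$ to zero. The matrix $\Pi$ is the stack of all these matrices. It has $\tilde O(\rho KD)$ rows and, whp, $O(L^2)$ nonzeros per column.

> **Decoder.** Start with $\tilde a_i^{-1}=0$ for all $i$. For $k=0,\dots,k^*+J$:
>
> 1. Let $E^k$ have rows $a_i-\tilde a_i^{k-1}$ for $i\in S_k$, and zero rows elsewhere. Compute its two level-$k$ sketches by linearity.
> 2. Run $\mathrm{Flag}$ on the first sketch. Let $N_k$ be the members of $S_k$ flagged for the first time. Put $H_k=S_k\cap(N_0\cup\dots\cup N_k)$ and $U_k=S_k\setminus H_k$.
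> 3. Run $\mathrm{Estimate}$ on the second sketch with the set $H_k$. Put $\tilde a_i^k=\tilde a_i^{k-1}+\hat e_i$ for $i\in H_k$, and $\tilde a_i^k=0$ for $i\in U_k$.

The running time follows from Lemma 4.5. Each sketch is independent of the matrix and the set to which it is applied. The signs $\sigma_{ki}$ are independent of everything computed up to level $k$.

Let $X^k$ have rows $a_i-\tilde a_i^k$ for $i\in H_k$. Define weights $\omega^k$ on the rows of $A$ by
$$\omega_i^k=\begin{cases}1/p_j&i\in N_j,\ j\le k,\\1/p_{k+1}&i\in U_k\cap S_{k+1},\\0&\text{otherwise.}\end{cases}$$

**Lemma 5.1.** With probability at least $1-n^{-2}$, the following hold for all $k$ and $x$.

1. $\Psi(E^kx)\le4p_k\Psi(Ax)$.
2. $|N_j\cap S_k|\le32\lambda2^jp_kD+O(L)$ for $j\le k$.
3. $A_{U_k}$ and $X^k$ are $2^{k+2}$-light for $A$.
4. $\Psi(X^kx)\le p_k\Psi(Ax)/\rho$.
5. The rows of $A$ with weights $\omega^k$ satisfy (4) with $\eta\lesssim K^{-1/2}$.

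*Proof.* We use induction on $k$. Item 1 holds at level $0$ because $E^0=A$. Suppose it holds at level $k$.

Lemma 4.5(a) gives $|N_j|\le16\lambda\kappa_jD$. Members of $N_j$ survive to $S_k$ independently with probability $p_k/p_j$, so item 2 holds whp. Summing over $j$ gives $|H_k|\le100\lambda\kappa_kD$.

Item 3 now follows from Lemma 4.5 and item 1, since $16\kappa_k/(4p_k)=2^{k+2}$. Item 4 follows from (5) with $\mathcal O=\{H_k\}$.

For item 5, put $\omega^{-1}=\mathbf 1$. The weights do not change at levels $k<J$. For $k\ge J$,
$$\sum_i(\omega_i^k-\omega_i^{k-1})g(a_ix)=p_k^{-1}\sum_{i\in U_k}\sigma_{ki}\,g(a_ix).\tag{7}$$
By item 3, this vanishes if $\Psi(Ax)<2^k$. Otherwise, let $t$ be the smallest power of two that is at least $\Psi(Ax)$. There are $O(L)$ choices of $t$.

The sum in (7) may be restricted to the container $C(x)$ for $A_{U_k}$ at threshold $1$. By item 1, $|C(x)|\le16p_kt$. Also $\ln|\mathcal C|\lesssim t/2^k$. Apply Lemma 4.4 to each container, with $u=\ln|\mathcal C|+6L$. Whp the absolute value of (7) is
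$$\lesssim p_k^{-1}\sqrt{p_kt\cdot t/2^k}=t/\sqrt K.$$
Summing over the $O(L)$ levels proves item 5.

Finally, apply Lemma 4.1 to item 5 with $f=\psi$. For large $c_3$, it gives $\Psi(A_{U_k\cap S_{k+1}}x)\le2p_{k+1}\Psi(Ax)$. The other nonzero rows of $E^{k+1}$ are rows of $X^k$. Item 4 and $p_k\le2p_{k+1}$ now give item 1 at level $k+1$. ∎

We note two consequences. First, $\Psi(Ax)\le n<2^{k^*+2}$, so item 3 gives $\|A_{U_{k^*}}x\|_\infty\le1$ for every $x$. Hence $A_{U_{k^*}}=0$.

Second, if $\Psi(Ax)\le\frac14$, then $|a_ix|\le\frac12$, and item 3 applied to $2x$ gives $|X^k_ix|\le\frac12$. Thus $|\tilde a_i^kx|\le1$. All our weights are $O(n)$ in magnitude. To apply Lemma 4.1, it therefore remains only to check (4).

### 5.2 Proof of Theorem 2.4: Positive Weights

**Part 1.** Take $D=d$ and $\rho=1$. For $j\le k^*$, output each $i\in N_j$ with weight $\omega_i=1/p_j$. There are $\tilde O(Kd)$ such indices. Since $A_{U_{k^*}}=0$, Lemma 5.1(5) gives (4) with $\eta\lesssim K^{-1/2}$. Lemma 4.1 completes the proof. We call this weighted set of true rows the *ideal coreset*. Its guarantee holds for every choice of $D$ and $\rho$.

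**Part 2.** Take $D=d$ and $\rho=K$. For $j\le k^*$ and $i\in N_j$, output $\tilde a_i^j$ with weight $\omega_i=1/p_j$. Put $z_i=X_i^jx$. Items 1 and 4 of Lemma 5.1 give
$$\sum_i\omega_i\psi(a_ix)\lesssim\Psi(Ax),\qquad\sum_i\omega_i\psi(z_i)\lesssim\Psi(Ax)/K.$$
By (3) and Cauchy–Schwarz, the output differs from the ideal coreset on any ramp by at most
$$2\sum_i\omega_i\sqrt{\psi(z_i)}\Big(\sqrt{\psi(a_ix)}+\sqrt{\psi(z_i)}\Big)\lesssim\Psi(Ax)/\sqrt K.$$
So (4) holds with $\eta\lesssim K^{-1/2}$, and Lemma 4.1 applies. ∎

### 5.3 Proof of Theorem 2.2: Universal Embedding

Take $q=\lceil\sqrt K\rceil$, $D=d+q$ and $\rho=1$. The sketch has $\tilde O(KD)=\tilde O(d/\varepsilon^2+1/\varepsilon^3)$ rows.

The first estimate of a row is now too noisy to use alone. We correct it using the better estimates available at the next $J$ levels. For each $j\le k^*$, output:

- $\tilde a_i^j$ with weight $1/p_j$, for $i\in N_j$;
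- $\tilde a_i^k$ with weight $1/p_k$ and $\tilde a_i^{k-1}$ with weight $-1/p_k$, for $j<k\le j+J$ and $i\in N_j\cap S_k$.

This gives $\tilde O(KD)$ vectors. We compare them with the ideal coreset, one value of $j$ at a time.

**Telescoping.** For a ramp $g$ and a vector $x$, put $\delta_i^k=g(a_ix)-g(\tilde a_i^kx)$, and define
$$\Delta_k=p_k^{-1}\sum_{i\in N_j\cap S_k}\delta_i^k,\qquad\Delta_k'=p_{k+1}^{-1}\sum_{i\in N_j\cap S_{k+1}}\delta_i^k.$$
The ideal contribution of $N_j$ minus its output contribution equals
$$\sum_{k=j}^{j+J-1}(\Delta_k-\Delta_k')+\Delta_{j+J}.\tag{8}$$
The differences vanish for $k<J$. For $k\ge J$,
$$\Delta_k-\Delta_k'=-p_k^{-1}\sum_{i\in N_j\cap S_k}\sigma_{ki}\delta_i^k.$$
We show that each term of (8) is $\lesssim\Psi(Ax)/\sqrt K$ in absolute value, uniformly in $g$ and $x$.

**Setup.** Fix $k$ with $\max(j,J)\le k\le j+J$. Abbreviate $G=N_j\cap S_k$, $X=X^k$ and $\delta=\delta^k$.

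The matrix $A_{N_j}$ is $2^j$-light for $A$. This is trivial for $j=0$, and otherwise follows from $N_j\subseteq U_{j-1}$. The matrix $X$ is also $2^j$-light. If $\Psi(Ax)<2^j/4$, lightness at $2x$ and (3) show that $\delta=0$ on $G$.

It therefore suffices to fix a power of two $t\in[2^j/4,2n]$ and treat the vectors $x$ with $t/2<\Psi(Ax)\le t$. Put
$$s=p_kt,\qquad\kappa=2^jp_k\in[1,K],\qquad\text{so that}\quad s/\kappa=t/2^j\ge\tfrac14.$$
Our goal is to bound the relevant sum over $G$ by $\tilde O(s/\sqrt K)$. Since $|G|\lesssim\kappa D$, inequality (5) with $\mathcal O=\{G\}$ gives, whp,
$$\Psi(X_Gx)\lesssim s\kappa/K.\tag{9}$$

Take the containers for $A_{N_j}$ at threshold $\frac12$. They are determined at level $j$. Each has size at most $64p_jt$ by Lemma 5.1(1), and their number has logarithm $\lesssim s/\kappa$. Intersect them with $S_k$ to obtain a family $\mathcal O$, and let $O=O(x)$ be the member assigned to $x$. By Chernoff and a union bound, whp every member has size $\lesssim s$.

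This family is fixed before the level-$k$ estimation sketch is drawn. By (5), whp every $O$ splits into a deleted part $O''$ and a remaining part $O'$ with
$$|O''|\lesssim s/\kappa,\qquad\Psi(X_{O'}x)\lesssim\frac{s(s+D)}{KD}.\tag{10}$$

Finally, let $C=C(x)$ be the container for $X_G$ at threshold $\frac12$. By (9), $|C|\lesssim s\kappa/K$. The number of these containers also has logarithm $\lesssim s/\kappa$. By (3), the restriction of $\delta$ to $G$ is supported on $O\cup C$, and $\delta_i^2\le\psi(X_ix)$.

**The last level.** If $k=j+J$, then $\kappa=1$, and
$$\sum_{i\in G}|\delta_i|\le\sqrt{|O\cup C|\,\Psi(X_Gx)}\lesssim s/\sqrt K.$$

**The other levels.** Condition on everything up to level $k$. We bound $\sum_i\sigma_{ki}\delta_i$ on three disjoint sets.

*On $O''$.* Cauchy–Schwarz, (9) and (10) give
$$\sum_{i\in O''}|\delta_i|\lesssim\sqrt{(s/\kappa)(s\kappa/K)}=s/\sqrt K.$$

*On $C\setminus O$.* Here $\delta_i=-g(\tilde a_i^kx)$, and the matrix $A_G-X_G$ is $2^j/8$-light for $A$. Apply Lemma 4.4 to each possible set $C\setminus O$, with $u$ equal to $6L$ plus the logarithm of their number. Since $u\lesssim s/\kappa$, whp the sum is $\lesssim\sqrt{(s\kappa/K)(s/\kappa)}=s/\sqrt K$.

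*On $O'$.* If $s\le D$, Cauchy–Schwarz and (10) give $\sum_{i\in O'}|\delta_i|\lesssim\sqrt{s\cdot s/K}$, as required.

If $s>D$, replace $g$ by the staircase $\lfloor qg\rfloor/q$, and call the resulting differences $\bar\delta_i$. Then $|\delta_i-\bar\delta_i|\le1/q$, so the sum changes by at most $|O|/q\lesssim s/\sqrt K$.

The vector $\bar\delta\,\mathbf 1_{O'}$ is determined by the signs of $\mathrm{poly}(n)$ affine functions of $x$ and the $q$ thresholds $\tau_l$ of the staircase:

- the functions $a_ix\pm\frac12$ and $a_ix\pm\frac14$ determine $O$;
- the functions $X_ix\pm X_{i'}x$ then determine $O'$;
- the functions $a_ix-\tau_l$ and $\tilde a_i^kx-\tau_l$ determine $\bar\delta$.

There are $d+q=D$ variables, so (T5) leaves $e^{O(DL)}$ possible vectors. By (T2) and (10), whp
$$\Big|\sum_{i\in O'}\sigma_{ki}\bar\delta_i\Big|\lesssim\sqrt D\,\Big(\frac s{\sqrt{KD}}+\frac{\sqrt s}q\Big)\lesssim\frac s{\sqrt K}.$$

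**Conclusion.** Take a union bound over the $O(L^3)$ triples $(j,k,t)$. Each term of (8) is $\lesssim p_k^{-1}s/\sqrt K\le2\Psi(Ax)/\sqrt K$, and there are $O(L^2)$ terms in all. Together with Lemma 5.1(5), this gives (4) with $\eta\lesssim K^{-1/2}$. Lemma 4.1 proves the theorem once $c_3$ is large. ∎

### 5.4 Proof of Theorem 2.3: Lower Bound

We may assume that $\Pi$ has orthonormal rows, and we condition on it in the information bounds. By Fano's inequality, identifying a uniformly random one of $M$ hypotheses with probability $3/4$ requires mutual information at least $\frac34\ln M-\ln2$. The mutual information is at most the average Kullback–Leibler divergence from any reference law that does not depend on the hypothesis.

**The term $1/\varepsilon^3$.** One nonzero column suffices. Let $q=\lfloor1/(1000\varepsilon)\rfloor$. Choose $\theta$ uniformly from a code in $\{0,1\}^q$ with $e^{\Omega(q)}$ words and minimum distance at least $q/4$.

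In $q$ random distinct positions of the column, plant the values $1+(l-1+\theta_l/2)/q$, for $l\in[q]$, with random signs. Then add independent $N(0,q/n)$ noise to every position. With probability at least $0.95$, every noise entry has magnitude at most $1/(1000q)$, and the noise has squared norm at most $1.1q$.

Let $T_l$ be the tent function with slopes $\pm1$ supported on $[1+(l-1)/q,\,1+l/q]$. For $\beta\in\{0,\pm1\}^q$, define the even function
$$f_\beta(z)=\begin{cases}z^2&0\le z\le1,\\ z+\frac12\sum_l\beta_lT_l(z)&z\ge1.\end{cases}$$
For $z\ge1$, its slope lies in $[\frac12,\frac32]$ and $f_\beta(z)\ge\frac34z$. Thus $0\le zf_\beta'\le2f_\beta$, and $f_\beta\in\mathcal F$.

On the event above, $\|A\|_{f_\beta}\le4q$ and
$$\Big|\|A\|_{f_\beta}-\|A\|_{f_0}-\frac{\langle\beta,\theta\rangle}{4q}\Big|\le0.001.$$
A successful decoder therefore gives every $\langle\beta,\theta\rangle/(4q)$ to within $0.009$. For distinct codewords $\theta$ and $\theta'$, the choice $\beta=\theta-\theta'$ separates these values by at least $1/16$. So the decoder identifies $\theta$.

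Now reveal the positions and the signs. The sketch is Gaussian with covariance $(q/n)I$. Relative to $\theta=0$, its mean is shifted by a vector whose expected squared norm is at most $q\cdot(2q)^{-2}\cdot r/n$. The mutual information is therefore at most $r/(8q^2)$. Fano's inequality gives $r=\Omega(q^3)$.

**The term $d/\varepsilon^2$.** By the first part, we may assume that $d$ exceeds a large constant. Choose $v$ uniformly from $e^{\Omega(d)}$ unit vectors whose pairwise inner products have magnitude at most $\frac12$. Let the rows of $A$ be independent $N(0,I+20\varepsilon vv^{\mathsf T})$ vectors.

Since $n\ge Cd/\varepsilon^2$, with probability $0.95$ the matrix $A^{\mathsf T}A/n$ is within a factor $1\pm\varepsilon$ of this covariance. The estimate of $\|Ax\|_2^2/n$ is then at least $(1-\varepsilon)^2(1+20\varepsilon)$ at $x=v$. At every other candidate it is at most $(1+\varepsilon)^2(1+5\varepsilon)$. This identifies $v$.

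The rows of $\Pi A$ are independent with the same Gaussian law, and each has divergence $O(\varepsilon^2)$ from $N(0,I)$. Hence $r\varepsilon^2=\Omega(d)$. ∎
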